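\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gti}{\gamma_{\mathrm{TI}}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{\LARGE \bf The Price of Accuracy in Linear Distributed Consensus of Uncertain Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the trade-off between accuracy and robustness for integrator agents that seek their initial average on a known graph, using state measurements with bounded disturbances. We consider linear protocols with arbitrary memory and time dependence whose guarantees are uniform in the starting time. On every strongly connected digraph, the least peak disturbance gain compatible with relative error $\alpha$ is asymptotic to $\kappa/\alpha$ as $\alpha\to0$. Here $\kappa$ is an explicit transportation cost that does not depend on the directions of the edges. On undirected graphs with $N$ nodes, time-invariant second-order controllers come within a factor $O(\log N)$ of the optimal gain. On complete binary trees, no time-invariant linear protocol avoids this factor when $\alpha$ is small. The controllers use couplings of alternating sign. On a path they have gain $O(N/\alpha)$, whereas attractive couplings require order $N^2/\alpha$.
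\end{abstract}

\section{Introduction}
Consensus under bounded disturbances is usually assessed through the disagreement between the agents~\cite{KRB,BGP}. Such bounds allow the whole network to drift away from the average it was meant to compute. Zamani, Shames and Ugrinovskii~\cite{ZSU} set a stronger objective: agents that see only disturbed measurements of their own and their neighbors' states should reach the average when there is no disturbance, and stay near it otherwise. They observed that tuning their minimum-energy filter for accuracy worsens their robustness bound, and left a systematic study of this conflict open. The closest later result known to us is the nonlinear self-triggered scheme of~\cite{STD}, whose state bound is inversely proportional to a relative tolerance on local disagreement. That scheme does not target the average. For random noise, a bias--variance trade-off is studied in~\cite{KM}, and drift is removed in~\cite{WE} by exchanging auxiliary variables, which the model of~\cite{ZSU} does not provide. Qualitative obstructions to internal stability of diffusively coupled systems appear in~\cite{BMZ}. In~\cite{YAS}, average distance bounds the disagreement of the static protocol under white noise.

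Here we show that the conflict observed in~\cite{ZSU} affects every linear protocol whose guarantees are uniform in the starting time, and we compute its size. Let $\gamma^*(\alpha)$ be the least peak gain from measurement disturbances at relative error $\alpha$. We prove that $\alpha\gamma^*(\alpha)$ tends to an explicit constant $\kappa$ on every strongly connected digraph. On undirected graphs and for $\alpha\le1/4$, $\gamma^*(\alpha)$ is of order $\mu/\alpha+D$ with universal constants, where $D$ is the diameter and $\mu$ is the mean distance from a median node. The optimal protocols are periodic. On undirected graphs we also construct a time-invariant protocol that loses at most a logarithmic factor. Two further lower bounds, for small $\alpha$, show that this loss is necessary on binary trees and that repulsive couplings are necessary on paths. All constructions use knowledge of the graph and assume exact actuation. None needs a bound on the disturbances or the initial states.

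Several ingredients have precedents. Periodic signalling through the plant goes back at least to~\cite{AM}. Weighting a breadth-first tree by subtree sizes is used in~\cite{OZ} to obtain relaxation time $O(D^2)$. Our time-invariant design gives such weights alternating signs and stabilizes the resulting indefinite system. Negative weights are known to speed up averaging~\cite{XB}, and a quadratic barrier on paths is known for convergence time~\cite{OT}. Our separation on binary trees contrasts with centralized discrete-time control, where linear time-varying compensation does not improve the optimal peak gain~\cite{SD}.

Section~\ref{formulation} defines the problem. Sections~\ref{periodic} and~\ref{invariant} describe the two protocols. Section~\ref{results} contains the theorems and their proofs, Section~\ref{examples} evaluates the bounds on examples, and Section~\ref{conc} lists open questions.

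\section{Distributed Consensus Formulation}\label{formulation}
Let $\mathbf G=(\mathbf V,\mathbf E)$ be a strongly connected digraph on $N\ge2$ nodes without self-loops. An edge $(i,j)$ means that $i$ measures $j$, and $\mathcal N_i=\{j:(i,j)\in\mathbf E\}$. The graph is undirected if $\mathbf E$ is symmetric. Let $d(i,j)$ be the distance \emph{with directions ignored}, and put
\[
D=\max_{i,j}d(i,j),\qquad \mu=\min_k\frac1N\sum_m d(k,m).
\]
A minimizing $k$ is called a median. We write $e_i$ for the unit vectors, $J=\one\one^\top/N$, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Hats denote Laplace transforms.

The agents are those of~\cite{ZSU}, with unit measurement coefficients and no actuation error:
\begin{equation}\label{plant}
\begin{split}
&x_i(t)=r_i(t)+\int_0^tu_i(\tau)\,d\tau,\\
&y_{ij}=x_j+\epsilon_{ij},\qquad j\in\mathcal N_i\cup\{i\}.
\end{split}
\end{equation}
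The disturbances are piecewise continuous, and $\|\epsilon\|=\sup_{i,j,t}|\epsilon_{ij}(t)|$. The signal $r$ carries the initial condition. \emph{Starting at time $t_0$ from $x_0$} means that $r$ and $\epsilon$ vanish before $t_0$ and that $r=x_0$ from $t_0$ on.

A \emph{linear protocol} consists of causal linear maps
\[
u_i=\mathcal K_i\big(r_i,(y_{ij})_{j\in\mathcal N_i\cup\{i\}}\big)
\]
for which the closed loop has a unique piecewise continuous solution for every piecewise constant $r$ and every $\epsilon$. Memory, delays, sampling and time dependence are allowed. Access to $r_i$ covers filters initialized at the agent's true state. The protocols of Sections~\ref{periodic} and~\ref{invariant} do not use it.

A protocol has \emph{accuracy} $\alpha\ge0$ and \emph{gain} $\gamma<\infty$ if there is a nonincreasing $\beta:[0,\infty)\to[0,\infty)$ tending to zero such that, for all $x_0$, $\epsilon$ and $t\ge t_0\ge0$,
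\begin{equation}\label{spec}
\|x(t)-Jx_0\|\le\big(\alpha+\beta(t-t_0)\big)\|x_0\|+\gamma\|\epsilon\|.
\end{equation}
Write $\Phi(t,t_0)x_0$ for the undisturbed solution, with $\Phi=0$ for $t<t_0$. By linearity, \eqref{spec} is equivalent to two conditions: $\|\Phi(t,t_0)-J\|\le\alpha+\beta(t-t_0)$ for $t\ge t_0$, and $\|x(t)\|\le\gamma\|\epsilon\|$ when $r=0$.

A protocol is \emph{time-invariant} if $\hat u_i=K_{i0}\hat r_i+\sum_jK_{ij}\hat y_{ij}$ with proper real rational $K_{i0},K_{ij}$. It is \emph{cooperative} if, in addition, $K_{ij}(s)/(s+K_{i0}(s))\ge0$ for $j\in\mathcal N_i$ and all small real $s>0$. This says that neighbors attract at low frequency. An example is leaky consensus, cf.~\cite{FYL}:
\begin{equation}\label{leaky}
u_i=\sum_{j\in\mathcal N_i}(y_{ij}-y_{ii})-\lambda(y_{ii}-r_i),\qquad\lambda>0.
\end{equation}
We denote by $\gamma^*(\alpha)\le\gti(\alpha)\le\gamma_+(\alpha)$ the infimal gains at accuracy $\alpha$ of linear, time-invariant and cooperative protocols, respectively.

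The graph constant in our results is
\begin{equation}\label{kappa}
\kappa=\min\ \frac1N\sum_m\sum_{(i,j)\in\mathbf E}|\phi^m_{ij}|,
\end{equation}
where the minimum is over $z\in\mathbb R^N$ and real $\phi^m_{ij}$ with
\begin{equation}\label{flow}
\sum_{(i,j)\in\mathbf E}\phi^m_{ij}(e_j-e_i)=e_m-z,\qquad m\in\mathbf V.
\end{equation}
These constraints force $\one^\top z=1$. Thus $\kappa$ is the least mean cost of transporting one signed distribution $z$ to a random node.

\begin{lemma}\label{lem:kappa}
The constant $\kappa$ is the maximum of $\frac1N\sum_mf_m(m)$ over families of functions $f_m:\mathbf V\to\mathbb R$ that are 1-Lipschitz for $d$ and satisfy $\sum_mf_m=0$. Moreover, $\mu/2\le\kappa\le\mu$. Equality $\kappa=\mu$ holds on undirected trees, and whenever $\sum_ld(l,i)$ does not depend on $i$.
\end{lemma}
\begin{proof}
The maximization is the linear programming dual of \eqref{kappa}--\eqref{flow}. Placing $z$ at a median and using shortest paths gives $\kappa\le\mu$. The family
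\[
f_m(i)=\frac12\Big(\frac1N\sum_ld(l,i)-d(m,i)\Big)
\]
gives $\kappa\ge\mu/2$. The factor $\frac12$ can be dropped when the sum does not depend on $i$. On a tree, an edge that separates $S$ from its complement contributes at least
\[
|S|\,|1-z(S)|+(N-|S|)\,|z(S)|\ge\min\{|S|,N-|S|\}
\]
to $N\kappa$, where $z(S)=\sum_{i\in S}z_i$. These minima sum to $N\mu$, since no branch at a median has more than $N/2$ nodes.
\end{proof}

\begin{remark}
The algorithm of~\cite{ZSU} does not have finite gain. In the notation of that paper, set $\epsilon_{ij}\equiv c\neq0$ for $j\ne i$ and all other disturbances to zero. Its error equations give $\Xi\dot e=\dot x-e/R$, and hence
\[
\frac{d}{dt}\,\omega^\top\big[(I+R\tilde\Delta)x-R\tilde\Delta\Xi e\big]=c\,\omega^\top\tilde\Delta\one\ne0.
\]
The bound in~\cite[Theorem~2]{ZSU} therefore cannot hold in the consensus direction. By Theorem~\ref{th:lower} below, no other linear protocol combines $\alpha=0$ with finite gain either.
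\end{remark}

\section{Periodic Protocol Design}\label{periodic}
An agent that must stay within $\alpha\|x_0\|$ of the average can still signal through small excursions. Let $0<\alpha\le1$ and divide time into unit slots. To \emph{move by $v$} is to apply the input $v$ for one slot. Inputs are otherwise zero. To \emph{display $v$ at scale $\lambda$} is to move by $\lambda v$, $-2\lambda v$ and $\lambda v$ in turn. An observer samples its measurement after the first and second moves and divides the difference by $2\lambda$. It thereby reads $v$ with error at most $\|\epsilon\|/\lambda$.

Fix a root $o$ and a solution $(z,\phi)$ of~\eqref{flow}. For each $m$, fix a tree of shortest directed routes by which information from $m$ reaches all agents. The following schedule is repeated forever.
\begin{enumerate}
\item Each agent $m$ records $\xi^m_m=y_{mm}-\int_0^tu_m$, which equals $r_m+\epsilon_{mm}$.
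\item For each $m$, all agents $j$ display their copies $\xi^m_j$ at scale $\alpha$, in order of depth in the tree of $m$. Let $w^m_{ij}$ be the value that $i$ reads from $j\in\mathcal N_i$. For $i\ne m$, the copy $\xi^m_i$ is the value that $i$ reads from its predecessor in that tree.
\item Each agent computes
\[
\tau_i=z_i\Big(\frac1N\sum_m\xi^m_i-y_{ii}\Big)+\frac1N\sum_{m,j}\phi^m_{ij}(w^m_{ij}-\xi^m_i).
\]
\item The $\tau_i$ are added along a tree directed towards $o$, by displaying partial sums at scale $\sqrt\alpha$. The root moves by the total it obtains.
\item In order of depth in the tree of $o$, each $i\ne o$ moves by $y_{ij}-y_{ii}$, where $j$ is its predecessor.
\end{enumerate}
By~\eqref{flow}, the errors accumulated in the copies cancel in the sum:
\begin{equation}\label{cancel}
\begin{split}
\sum_i\tau_i={}&\frac1N\sum_m\xi^m_m-\sum_iz_iy_{ii}\\
&+\frac1N\sum_m\sum_{(i,j)\in\mathbf E}\phi^m_{ij}(w^m_{ij}-\xi^m_j).
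\end{split}
\end{equation}
The coefficients $\phi^m_{ij}$ may have either sign. This is why the directions of the edges will not affect the leading constant.

\section{Time-Invariant Protocol Design}\label{invariant}
Let $\mathbf G$ be undirected and $0<\alpha\le1$. Take a breadth-first spanning tree rooted at a median $o$. For a node $v$, let $\ell_v$ be its depth, $v^-$ its parent, $T_v$ its subtree, and $n_v=|T_v|$. Write $v\preceq k$ if $k\in T_v$, and $k\wedge i$ for the deepest common ancestor of $k$ and $i$. Define
\[
\begin{gathered}
\Lambda=\ln(1+N/\mu),\qquad\eta=\frac{\alpha}{3\Lambda},\qquad\nu_v=n_v+\mu,\\
a_o=N,\qquad a_v=\nu_v/\eta\quad(v\ne o).
\end{gathered}
\]
Since $\mu\le N/2$, we have $\Lambda\ge1$. Let $P$ have entries $P_{vv^-}=1$ for $v\ne o$ and zeros elsewhere. With $p=p(s)=1/(s+1)$, set
\begin{equation}\label{M}
M(s)=(I+pP^\top)\Diag(a_v)(I-pP).
\end{equation}
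Its only nonzero off-diagonal entries are $M_{vv^-}=-pa_v$ and $M_{v^-v}=pa_v$. Finally, put
\[
V_{ki}=\sum_{v\preceq k\wedge i}\frac{(-1)^{\ell_v}}{a_v},\qquad h=V\one,\qquad\chi(s)=M(s)h.
\]
The protocol is
\begin{equation}\label{algorithm}
\boxed{\ \hat u_i=-\frac{s}{\chi_i(s)}\sum_{j\in\mathcal N_i}M_{ij}(s)\,h_j\,(\hat y_{ij}-\hat y_{ii}).\ }
\end{equation}
Each $\chi_i$ is a polynomial in $p$ of degree at most two. Its constant term is $a_ih_i$, which is positive by~\eqref{Vbound} below. Since $sp=1-p$, each agent applies one proper filter $(1-p)/\chi_i$, of order at most two, to a weighted sum of measured differences.

\section{Accuracy and Robustness Results}\label{results}
We begin with the lower bound for all linear protocols.

\begin{theorem}\label{th:lower}
On a strongly connected digraph, every linear protocol with accuracy $\alpha$ and gain $\gamma$ in the sense of~\eqref{spec} satisfies
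\[
\alpha(\gamma+D)\ge\kappa,\qquad(1+\alpha)\gamma\ge(\tfrac12-\alpha)D.
\]
\end{theorem}
\begin{proof}
We combine $N$ undisturbed experiments with coefficients that vary from agent to agent, and use the disturbance to hide the variation.

Let $c(t)$ start from zero and increase by $1/n$ at each of the times $0,\dots,n-1$. Let $x^m$ be the undisturbed solution for $r=c\,e_m$. The matrix with columns $x^m(t)$ is $X(t)=\frac1n\sum_{l=0}^{n-1}\Phi(t,l)$. Since $\beta$ is nonincreasing, for every $t\ge0$,
\begin{equation}\label{slow}
\|X(t)-c(t)J\|\le\alpha_n:=\alpha+\frac1n\sum_{l=0}^{n-1}\beta(l).
\end{equation}
Note that $\alpha_n\to\alpha$.

Fix a node $k$ and 1-Lipschitz functions $f_m$ with $f_m(k)=0$. Put $g_m=f_m(m)$, so that $\|g\|\le D$, and define
\[
\tilde x_i=\sum_mf_m(i)x^m_i,\qquad
\tilde\epsilon_{ij}=\sum_m\big(f_m(i)-f_m(j)\big)x^m_j.
\]
Then $\tilde x_j+\tilde\epsilon_{ij}=\sum_mf_m(i)x^m_j$ and $c\,g_i=\sum_mf_m(i)(c\,e_m)_i$. So every input of $\mathcal K_i$ is the combination, with coefficients $f_m(i)$, of the corresponding inputs in the $N$ experiments. By linearity of $\mathcal K_i$, its output is the same combination of the outputs. Hence $\tilde x$ is the closed-loop solution for $r=c\,g$ and $\epsilon=\tilde\epsilon$.

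It follows that $\tilde x-Xg$ is the response to $\tilde\epsilon$ alone. Since $\tilde x_k\equiv0$, taking $t\ge n$ in~\eqref{slow} yields
\begin{equation}\label{master}
\frac1N\sum_mf_m(m)\le\alpha_nD+\gamma\|\tilde\epsilon\|.
\end{equation}

First take an optimal family from Lemma~\ref{lem:kappa}. Subtracting $f_m(k)$ from $f_m$ changes neither the constraints nor the objective. As $\sum_mf_m=0$, we may replace $x^m_j$ by $x^m_j-c/N$ in the definition of $\tilde\epsilon_{ij}$. Then~\eqref{slow} gives $\|\tilde\epsilon\|\le\alpha_n$, and~\eqref{master} gives $\kappa\le\alpha_n(D+\gamma)$.

Next, by the triangle inequality, one of any two nodes at distance $D$ has mean distance at least $D/2$ from $\mathbf V$. Let $k$ be that node and take $f_m=d(k,\cdot)$ for all $m$. Now $\|\tilde\epsilon\|\le1+\alpha_n$, so $D/2\le\alpha_nD+(1+\alpha_n)\gamma$. Letting $n\to\infty$ proves both claims.
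\end{proof}

\begin{remark}
The proof uses $\epsilon_{ii}=0$, so exact self-measurements do not help. The theorem also covers nonlinear controllers $\dot\zeta_i=F_i(t,\zeta_i,r_i,y_i)$, $u_i=U_i(t,\zeta_i,r_i,y_i)$, $\zeta_i(t_0)=0$, where $y_i=(y_{ij})_j$ and $F_i,U_i$ are $C^1$ and vanish at $(\zeta_i,r_i,y_i)=0$. Indeed, apply~\eqref{spec} to $(\lambda x_0,\lambda\epsilon)$, divide by $\lambda$ and let $\lambda\downarrow0$ at fixed $t$. This shows that the linearized protocol satisfies~\eqref{spec} too. Uniformity in $t_0$ is essential. If only $t_0=0$ is required, the agents can run the schedule of Section~\ref{periodic} twice and stop, which gives the exact average with finite gain.
\end{remark}

The periodic protocol attains the constant of Theorem~\ref{th:lower}.

\begin{theorem}\label{th:periodic}
For every strongly connected digraph there is a constant $C_{\mathbf G}$ such that, for $0<\alpha\le1$,
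\[
\frac\kappa\alpha-D\le\gamma^*(\alpha)\le\frac\kappa\alpha+\frac{C_{\mathbf G}}{\sqrt\alpha}.
\]
If $\mathbf G$ is undirected, then also $\gamma^*(\alpha)\le\mu/\alpha+3D+3$. For undirected $\mathbf G$ and $0<\alpha\le1/4$, consequently,
\begin{equation}\label{order}
\frac1{17}\Big(\frac\mu\alpha+D\Big)\le\gamma^*(\alpha)\le6\Big(\frac\mu\alpha+D\Big).
\end{equation}
\end{theorem}
\begin{proof}
Use the protocol of Section~\ref{periodic}, and first let $\epsilon=0$. After the first complete period following $t_0$, the agents agree by Step~5. After the second, they are at the average by~\eqref{cancel}. From then on every $\tau_i$ is zero, and the only motions are the displays of Step~2, of size at most $\alpha\|x_0\|$. The preceding transient lasts at most three periods. It consists of boundedly many fixed linear operations, so it is bounded by a multiple of $\|x_0\|$ that does not depend on $t_0$. Hence the accuracy is $\alpha$.

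Now let $r=0$ and $\|\epsilon\|\le1$, and choose $(z,\phi)$ optimal. The constants in $O(\cdot)$ depend only on $\mathbf G$. At the start of each period we have $|x_i-x_o|\le2N$, by Step~5 or because $x=0$. Displays cause no net motion, so $x_o-\sum_iz_iy_{ii}=O(1)$ in Step~3. The first term of~\eqref{cancel} is at most $1$ in absolute value and the last is at most $\kappa/\alpha$. The reading errors in Step~4 total at most $N/\sqrt\alpha$. Whatever its previous position, the root therefore moves to a point with
\[
|x_o|\le\kappa/\alpha+O(\alpha^{-1/2}).
\]
The same estimate holds for all agents after Step~5. All copies, readings, $\tau_i$ and partial sums are then $O(1/\alpha)$, so the displays add only $O(\alpha^{-1/2})$. This proves the first upper bound.

For undirected $\mathbf G$, let $o$ be a median, $z=e_o$, and $\phi^m$ the indicator of the route from $m$ to $o$ in the tree of $m$. Then $w^m_{ij}=\xi^m_i$ wherever $\phi^m_{ij}\ne0$. Thus $\tau_i=0$ for $i\ne o$, and we omit the displays of Step~4. Since $|\xi^m_i|\le1+d(i,m)/\alpha$, the root moves to a point with $|x_o|\le\mu/\alpha+2$. Step~5 adds at most $2D$ and a display adds at most $D+1$.

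The lower bounds follow from Theorem~\ref{th:lower}. For $\alpha\le1/4$ it gives $D\le5\gamma$, so $\mu/\alpha+D\le2\kappa/\alpha+D\le2\gamma+3D\le17\gamma$.
\end{proof}

In particular, $|\gamma^*(\alpha)-\mu/\alpha|\le3D+3$ on every tree. We next remove the clock and the large memory.

\begin{theorem}\label{th:invariant}
On every connected undirected graph and for $0<\alpha\le1$, protocol~\eqref{algorithm} has accuracy $\alpha$ and gain at most
\[
48\,\ln\Big(1+\frac N\mu\Big)\Big(\frac\mu\alpha+2D\Big).
\]
Without disturbances, the state converges exponentially.
\end{theorem}
\begin{proof}
We first establish two counting bounds, valid for each node $k$:
\begin{equation}\label{count}
\sum_i\frac1{\nu_{k\wedge i}}\le\Lambda,\qquad
\sum_{v\ne o}\frac{\nu_v}{\nu_{k\wedge v}}\le3D\Lambda.
\end{equation}
The sets $T_{k\wedge i}$ are nested and $i\in T_{k\wedge i}$. So if the nodes $i$ are listed by increasing $n_{k\wedge i}$, the $j$th has $n_{k\wedge i}\ge j$. The first sum is thus at most $\sum_{j=1}^N(j+\mu)^{-1}\le\Lambda$. In the second sum, the nodes $v\preceq k$ contribute at most $D$. For any other $v$, all $m\in T_v$ satisfy $k\wedge m=k\wedge v$, so
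\[
\frac{\nu_v}{\nu_{k\wedge v}}=\frac{\mu}{\nu_{k\wedge v}}+\sum_{m\in T_v}\frac1{\nu_{k\wedge m}}.
\]
Each $m$ lies in at most $D$ sets $T_v$ with $v\ne o$. These nodes therefore contribute at most $(\mu+D)\Lambda$, which proves~\eqref{count}.

In $V_{ki}$ the root contributes $1/N$. The other terms alternate in sign and grow in modulus with depth, so $|V_{ki}-1/N|\le\eta/\nu_{k\wedge i}$. Hence
\begin{equation}\label{Vbound}
\|V-J\|\le\alpha/3,\qquad|h_k-1|\le\alpha/3.
\end{equation}

Let $H=\Diag(h_i)$. Substituting $\hat u_i=s(\hat x_i-\hat r_i)$ and $\chi=Mh$ in~\eqref{algorithm} gives
\begin{equation}\label{closed}
(MH\hat x)_i=\chi_i\hat r_i-\sum_{j\in\mathcal N_i}M_{ij}h_j(\hat\epsilon_{ij}-\hat\epsilon_{ii}).
\end{equation}
Since $P$ is nilpotent, \eqref{M} can be inverted by finite geometric series:
\begin{equation}\label{Minv}
(M^{-1})_{ki}=\sum_{v\preceq k\wedge i}\frac{p^{\ell_k-\ell_v}(-p)^{\ell_i-\ell_v}}{a_v}.
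\end{equation}
All transfer functions from $r$ and $\epsilon$ to $x$ are therefore polynomials in $p$, and so are stable.

With $\Sigma=\Diag((-1)^{\ell_i})$, equation~\eqref{Minv} gives $V=M(0)^{-1}\Sigma$. Hence $\chi(0)=M(0)V\one=\Sigma\one$. By~\eqref{closed}, the undisturbed state converges exponentially to $H^{-1}Vx_0$. The accuracy follows from
\[
\|H^{-1}V-J\|\le\frac{\|V-J\|+\|I-H\|}{1-\alpha/3}\le\alpha.
\]

For the gain, let $\|\cdot\|_1$ denote the total variation of an impulse response. This norm is submultiplicative and bounds the peak-to-peak gain. We have $\|p\|_1=1$. Also $\|(1+p^2)^{-1}\|_1\le2$, because this impulse response is a unit impulse minus $e^{-t}\sin t$. Up to a sign and a power of $p$, the terms of~\eqref{Minv} with $v\ne o$ form a finite sum $\sum_jc_j(-p^2)^j$ with $\eta/\nu_{k\wedge i}\ge c_0\ge c_1\ge\dots\ge0$. Extending $c_j$ by zeros,
\[
(1+p^2)\sum_{j\ge0}c_j(-p^2)^j=c_0+\sum_{j\ge1}(c_j-c_{j-1})(-p^2)^j,
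\]
and the right side has norm at most $2c_0$. Thus
\[
\|(M^{-1})_{ki}\|_1\le\frac1N+\frac{4\eta}{\nu_{k\wedge i}}.
\]
Each tree edge $\{v,v^-\}$ occurs twice in the disturbance term of~\eqref{closed}, both times with $\|M_{ij}\|_1=a_v$. We have $\nu_{k\wedge v^-}\ge\nu_{k\wedge v}$, $h_j/h_k\le2$ and $|\epsilon_{ij}-\epsilon_{ii}|\le2\|\epsilon\|$. The gain to $x_k$ is therefore at most
\[
8\sum_{v\ne o}\frac{\nu_v}\eta\Big(\frac1N+\frac{4\eta}{\nu_{k\wedge v}}\Big)\le\frac{16\mu}\eta+96D\Lambda,
\]
by~\eqref{count} and the identity $\sum_{v\ne o}n_v=N\mu$. Substituting $\eta$ completes the proof.
\end{proof}

\begin{remark}
In~\eqref{algorithm} the low-frequency coupling across $\{v,v^-\}$ has sign $(-1)^{\ell_v}$, so alternate levels of the tree repel. Since $\chi_i(0)=(-1)^{\ell_i}$, the controllers at odd depth are unstable in isolation. In closed loop their inputs and outputs are bounded by~\eqref{closed}, and hence so are the states of minimal realizations.
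\end{remark}

The last two theorems show that the repulsive couplings and the logarithm are both needed.

\begin{theorem}\label{th:path}
On the undirected path with $N$ divisible by four, and for $0<\alpha<1/20$,
\[
\frac{N^2}{72\alpha}\le\gamma_+(\alpha)\le\frac{4N^2}\alpha+1,
\]
whereas $\gti(\alpha)=\Theta(N/\alpha)$.
\end{theorem}

\begin{theorem}\label{th:binary}
On the undirected complete binary tree with $N=2^{q+1}-1$ nodes, $q\ge1$, and for $0<\alpha<1/8$,
\[
\gti(\alpha)\ge\frac{q^2}{64\alpha}.
\]
Consequently $\gti(\alpha)=\Theta(q^2/\alpha)$, whereas $\gamma^*(\alpha)=\Theta(q/\alpha)$.
\end{theorem}

The implied constants are universal. Both proofs rest on the following reduction to a single matrix.

\begin{lemma}\label{lem:static}
Suppose a time-invariant protocol on an undirected tree with root $o$ has accuracy $\alpha$ and gain $\gamma$. For each $\alpha'>\alpha$ there is an invertible real matrix $A$, supported on the diagonal and on $\mathbf E$, with the following property. Let $W=A^{-1}$ have rows $W_v$, and put $\pi=W_o$ and $b_v=\pi_{v^-}A_{v^-v}$. Then
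\begin{equation}\label{static}
\|W-J\|<\alpha',\qquad\sum_{v\ne o}|b_v|\le\gamma.
\end{equation}
If the protocol is cooperative, $A$ can be taken with $A_{ij}\le0$ for $i\ne j$. Moreover, every invertible matrix with this support satisfies
\begin{equation}\label{cut}
\pi^v=c_vW_{v^-}-b_vW_v,\qquad v\ne o,
\end{equation}
where $c_v=\pi_vA_{vv^-}$, and $\pi^v$ equals $\pi$ on $T_v$ and zero elsewhere.
\end{lemma}
\begin{proof}
Let $A(s)=\Diag(s+K_{i0})^{-1}(sI-[K_{ij}])$. This matrix is rational with $A(\infty)=I$, so it is finite and invertible for all small $s>0$. When $\epsilon_{ii}=0$, the closed loop reads
\[
(A\hat x)_i=\hat r_i-\sum_{j\in\mathcal N_i}A_{ij}\hat\epsilon_{ij}.
\]
Since $\Phi$ is bounded, $W(s)=s\int_0^\infty e^{-st}\Phi(t,0)\,dt$ for $s>0$. Hence $\limsup_{s\downarrow0}\|W(s)-J\|\le\alpha$. Fix a small $s>0$. For $r=0$ and constant $\epsilon_{ij}=\pm1$ on the edges,
\[
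\Big|\sum_{(i,j)\in\mathbf E}\pi_iA_{ij}\epsilon_{ij}\Big|=|s\hat x_o(s)|\le\gamma.
\]
Choosing the signs gives~\eqref{static}. The cooperative case is immediate from the definition. Finally, $\pi A=e_o^\top$, and only one edge leaves $T_v$. So $\pi^vA=c_ve_{v^-}^\top-b_ve_v^\top$, and multiplying by $W$ gives~\eqref{cut}.
\end{proof}

\emph{Proof of Theorem~\ref{th:path}:}
Number the nodes along the path, take $o=1$, and apply Lemma~\ref{lem:static} with $\alpha'\le1/20$. The entries of $h=W\one$ lie within $\alpha'$ of $1$, and $Ah=\one$. A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector has a nonnegative inverse~\cite[Ch.~6]{BP}. Thus $\pi\ge0$ and $b_v\le0$.

Let $g$ equal $-1$ on the first half of the path and $1$ on the second. Put $\psi_v=W_vg/h_v$, so that $|\psi_v|\le\alpha'/(1-\alpha')$. Multiplying~\eqref{cut} by $g-\psi_{v-1}\one$ gives
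\[
|b_v|\,h_v(\psi_v-\psi_{v-1})=\pi^v(g-\psi_{v-1}\one).
\]
For $N/4<v\le3N/4$ we have $\sum_{m\ge v}g_m\ge N/4$. The right side is then at least
\[
\frac14-\alpha'-\frac{\alpha'(1+\alpha')}{1-\alpha'}\ge\frac18.
\]
Hence $1/|b_v|\le8(1+\alpha')(\psi_v-\psi_{v-1})$. Summing over these $N/2$ nodes gives $\sum1/|b_v|\le18\alpha'$. By the Cauchy--Schwarz inequality, $(N/2)^2\le18\alpha'\gamma$. Let $\alpha'\downarrow\alpha$.

For the upper bound use~\eqref{leaky} with $\lambda=\alpha/N^2$. Its transition matrix has norm $e^{-\lambda t}$, so its gain is at most $(4+\lambda)/\lambda$. Without disturbances it preserves the average and keeps $\|x\|\le\|x_0\|$. Its limit satisfies $x_{v+1}-x_v=\lambda\sum_{m\le v}(x_m-r_m)$, so any two limiting states differ by at most $\lambda N^2\|x_0\|$. The claim about $\gti$ follows from~\eqref{order} and Theorem~\ref{th:invariant}, since $\mu=N/4$. \hfill$\blacksquare$

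\emph{Proof of Theorem~\ref{th:binary}:}
Let $o$ be the natural root. Apply Lemma~\ref{lem:static} with $\alpha'\le1/8$, and let $\gamma'>\gamma$. Each $b_v$ is a rational function of the permitted entries of $A$. It is not identically zero, as is seen by taking $A$ to be $I$ minus a small positive multiple of the adjacency matrix. After a small perturbation of $A$, we may thus assume that all $b_v\ne0$ and that~\eqref{static} holds with $\gamma'$ in place of $\gamma$.

Fix a leaf $k$, with path $o=v_0,\dots,v_q=k$. Put $S_l=T_{v_l}\setminus T_{v_{l+1}}$ for $l<q$, and $S_q=\{k\}$. These sets partition $\mathbf V$, and $|S_l|=2^{q-l}>2^{-l-1}N$. Let $\Theta_l=\prod_{j>l}c_{v_j}/b_{v_j}$. Iterating~\eqref{cut} gives
\begin{equation}\label{iterate}
W_k=\Theta_lW_{v_l}-\sum_{j>l}\frac{\Theta_j}{b_{v_j}}\pi^{v_j},\qquad0\le l\le q.
\end{equation}
The last sum vanishes on $S_0$. The sum of any row of $W$ over $S_0$ is within $1/8$ of $|S_0|/N>1/2$. Hence $\Theta_l\ge1/2$ for every $l$.

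By~\eqref{iterate} with $l=0$, the row $W_k$ equals a multiple $\rho_l\pi$ on each $S_l$, where $\rho_l-\rho_{l-1}=-\Theta_l/b_{v_l}$. With $\sigma_l=\sum_{m\in S_l}|\pi_m|$,
\[
\sum_{l=0}^q|\rho_l-1|\,\sigma_l=\sum_m|W_{km}-\pi_m|\le2\alpha'.
\]
Using $|\rho_l-\rho_{l-1}|\le|\rho_l-1|+|\rho_{l-1}-1|$, we obtain
\begin{equation}\label{leaf}
\sum_{l=1}^q\frac{\min\{\sigma_{l-1},\sigma_l\}}{|b_{v_l}|}\le8\alpha'.
\end{equation}

Now choose the leaf uniformly at random, and put $Y_l=\min\{1,2^{l+1}\sigma_{l-1},2^{l+1}\sigma_l\}$. Both $S_{l-1}$ and $S_l$ lie in $T_{v_{l-1}}$, so
\[
Y_l\ge1-2^{l+1}\sum_{m\in T_{v_{l-1}}}|\pi_m-1/N|.
\]
This subtree is uniform among $2^{l-1}$ disjoint ones, so $\mathbb EY_l\ge1-4\alpha'\ge1/2$. Also $\mathbb E\sum_{l=1}^q2^{l+1}|b_{v_l}|=2\sum_{v\ne o}|b_v|\le2\gamma'$. Since $\sqrt{Y_l}\ge Y_l$, the Cauchy--Schwarz inequality and~\eqref{leaf} give
\[
\frac{q^2}4\le\Big(\mathbb E\sum_{l=1}^q\frac{Y_l}{2^{l+1}|b_{v_l}|}\Big)\Big(\mathbb E\sum_{l=1}^q2^{l+1}|b_{v_l}|\Big)\le16\alpha'\gamma'.
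\]
Let $\alpha'\downarrow\alpha$ and $\gamma'\downarrow\gamma$. The remaining claims follow from~\eqref{order} and Theorem~\ref{th:invariant}, since $q/2\le\mu\le q$ and $D=2q$. \hfill$\blacksquare$

\section{Numerical Examples}\label{examples}
The numbers below are obtained by evaluating the theorems.

The network simulated in~\cite{ZSU} is the complete graph with $N=100$. Here $\kappa=\mu=0.99$ and $D=1$. At one percent accuracy, Theorem~\ref{th:periodic} gives $98\le\gamma^*(0.01)\le105$.

On a directed ring with $N$ even, information travels $(N-1)/2$ hops on average to reach a given agent. Nevertheless Lemma~\ref{lem:kappa} and Theorem~\ref{th:periodic} give $\alpha\gamma^*(\alpha)\to N/4$, the same limit as on the undirected ring.

On a path with $N=10^4$ and $\alpha=10^{-3}$, the optimal gain lies between $2.49\cdot10^6$ and $2.53\cdot10^6$. Protocol~\eqref{algorithm} has gain below $1.95\cdot10^8$, while every cooperative protocol has gain above $1.38\cdot10^9$. The constants in Theorems~\ref{th:invariant}--\ref{th:binary} have not been optimized.

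\section{Conclusions}\label{conc}
For linear protocols with guarantees uniform in the starting time, the least possible product of relative error and measurement disturbance gain tends to $\kappa$ as the error vanishes. On undirected graphs and at small error, time invariance costs at most a logarithmic factor, and binary trees incur that cost. Requiring attractive couplings costs a factor of order $N$ on paths. We have not determined the exact constant for time-invariant protocols. Unknown graphs, nonsmooth protocols and the best gains in the presence of actuation errors are also left open.

\end{document}
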